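\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,url}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\pp}{\mathbb{P}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\FF}{\mathcal{F}}

\begin{document}

\title[A short proof of a large deviation inequality]
{A short proof of the large deviation inequality for the two-color nonlinear unbalanced urn model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{60F10, 62L20}
\keywords{Nonlinear urn model, large deviations, stochastic approximation, Azuma--Hoeffding inequality}

\begin{abstract}
We consider a two-color urn with a nonlinear drawing rule and a non-negative replacement matrix whose off-diagonal entries are positive. Shi, Yu and Miao proved that, when the drift is non-increasing and has a unique zero, the proportion of one color stays at a fixed distance from that zero only with exponentially small probability. We obtain this from one Taylor expansion and one application of the Azuma--Hoeffding inequality. The proof gives an explicit exponent and does not need the drift to be monotone. It also yields their inequality for stochastic approximation algorithms in $[0,1]$ with bounded noise and steps of order $1/n$.
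\end{abstract}

\maketitle

\section{Introduction}

In an urn model, balls are drawn one at a time, and the color of each draw determines what is added to the urn. The classical examples are due to Eggenberger and P\'olya \cite{EP} and Friedman \cite{Fr}; see Mahmoud \cite{Ma} for an account of the subject. These examples are \emph{balanced}, since each draw adds the same number of balls. They are also \emph{linear}, since a color is drawn with probability equal to its proportion. Laruelle and Pag\`es \cite{LP} studied nonlinear rules, in which the proportions are first transformed by a function $f$. Idriss \cite{Id} treated such rules for two colors without balance, and proved almost sure convergence and a central limit theorem. Both papers rest on stochastic approximation, which originates with Robbins and Monro \cite{RM} and was adapted to unbalanced urns by Renlund \cite{Re}.

Let $Z_n$ be the proportion of the first color in the model of Idriss, and let $T_n$ be the total number of balls. Under assumptions recalled in Section 2, which make the drift $h$ of $Z_n$ non-increasing with a unique zero $y^*$, Shi, Yu and Miao \cite[Theorem 2.1]{SYM} proved that for each $\varepsilon>0$ there is $a>0$ with
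\begin{equation}\label{eq:SYM}
\pp\big(|Z_{n+1}-y^*|>\varepsilon\big)\le 2e^{-an}\qquad\text{for all large } n.
\end{equation}
Their proof, which is the only earlier one we know for this model, follows Koml\'os and R\'ev\'esz \cite{KR}. For each tail, it decomposes the event according to the last time after $\delta n$ at which $Z_k$ was on the other side of an intermediate level. The case in which there is no such time is treated separately. Each piece is then bounded by an exponential inequality for a weighted sum of noise terms. That inequality needs its own proof, because the weight $1/T_{k+1}$ is correlated with the noise.

Our proof has no decomposition of paths and treats both tails together. It uses the single process
\[
W_n=T_n\Big(|Z_n-y^*|-\frac{\varepsilon}{2}\Big)_+^{p},
\]
where $x_+=\max\{x,0\}$ and $p$ is a large fixed integer. The factor $T_n$ cancels the random step size exactly. The growth of $T_n$ pushes $W_n$ upwards, but for large $p$ the restoring drift outweighs this. Hence $W_n$ is at most a martingale with bounded increments plus $O(\log n)$, whereas a deviation of $Z_n$ makes $W_n$ of order $n$. The Azuma--Hoeffding inequality finishes the proof.

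The ingredients have precedents. Since $W_n$ is homogeneous of degree one in the composition of the urn, it is a Lyapunov function of the kind used for random walks in a quadrant; see Fayolle, Malyshev and Menshikov \cite{FMM}. Hajek \cite{Ha} derived exponential bounds from drift conditions, and Law, Walton and Yang \cite{LWY} extended his method to stochastic approximation with non-vanishing drift. Chen, Maguluri and Zubeldia \cite{CMZ} built exponential supermartingales from rescaled Lyapunov functions for contractive algorithms. For linear balanced urns, Dasgupta \cite{Da} applied the Azuma--Hoeffding inequality to linear combinations of the color counts, and Neri and Pinto \cite{NP} obtained polynomial rates from a quadratic Lyapunov function. For nonlinear urns that receive one ball per step, Franchini \cite{Fra} proved a large deviation principle. What we add is the choice of $W_n$, which reduces \eqref{eq:SYM} to a single martingale estimate.

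Section 2 describes the model and states the results. Section 3 contains the proofs, which use no outside result other than the Azuma--Hoeffding inequality.

\section{Main results}

\subsection{The urn model}

Let $Y_n^1$ and $Y_n^2$ be the numbers of balls of types $1$ and $2$ after $n$ draws, where $Y_0^1,Y_0^2>0$ are deterministic. Put
\[
T_n=Y_n^1+Y_n^2,\qquad Z_n=\frac{Y_n^1}{T_n},
\]
and write $\FF_n$ for the $\sigma$-algebra of the first $n$ draws. Given $\FF_n$, the next ball drawn has type $1$ or $2$ with respective probabilities
\[
\frac{f(Z_n)}{f(Z_n)+f(1-Z_n)}\qquad\text{and}\qquad\frac{f(1-Z_n)}{f(Z_n)+f(1-Z_n)}.
\]
A draw of type $j$ adds $H^{1j}$ balls of type $1$ and $H^{2j}$ balls of type $2$. We set
\[
H_j=H^{1j}+H^{2j},\qquad m=\min\{H_1,H_2\},\qquad M=\max\{H_1,H_2\}.
\]

\subsection{Assumptions and known facts}

We use the following conditions.
\begin{enumerate}[$(A_1)$]
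\item The function $f:[0,1]\to[0,\infty)$ is continuous and non-decreasing, with $f(0)=0$ and $f>0$ on $(0,1]$.
\item All $H^{ij}$ are non-negative, and $H^{12},H^{21}>0$.
\item Either $H^{11}/H_1\le H^{12}/H_2$, or $f$ is concave.
\end{enumerate}
Conditions $(A_1)$ and $(A_2)$ are in force whenever we discuss the urn. They give $m>0$ and
\begin{equation}\label{eq:T}
T_n\ge mn,\qquad T_{n+1}-T_n\le M.
\end{equation}

As in \cite{Id,SYM}, let $L_{n+1}=T_{n+1}(Z_{n+1}-Z_n)$. If draw $n+1$ has type $j$, then
\[
L_{n+1}=Y_n^1+H^{1j}-(T_n+H_j)Z_n=H^{1j}-H_jZ_n,
\]
which is a difference of two numbers in $[0,M]$. Therefore
\begin{equation}\label{eq:L}
|L_{n+1}|\le M,\qquad \ee(L_{n+1}\mid\FF_n)=h(Z_n),
\end{equation}
where the \emph{drift} $h$ is the continuous function
\[
h(y)=\frac{(H^{11}-H_1y)f(y)+(H^{12}-H_2y)f(1-y)}{f(y)+f(1-y)},\qquad y\in[0,1].
\]
Since $h(0)=H^{12}>0$ and $h(1)=-H^{21}<0$, the drift has a zero in $(0,1)$. If it has only one zero $y^*$, then
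\begin{equation}\label{eq:sign}
h>0\ \text{ on }[0,y^*),\qquad h<0\ \text{ on }(y^*,1].
\end{equation}

The next statement is due to Idriss \cite[Propositions 2.1 and 2.2]{Id} in the setting of \cite{SYM}. We prove it in Section 3 to keep the paper self-contained.

\begin{prop}\label{prop:zero}
Under $(A_1)$, $(A_2)$ and $(A_3)$, the drift $h$ has exactly one zero in $[0,1]$.
\end{prop}

\subsection{Large deviation inequality for the urn}

\begin{thm}\label{thm:urn}
Assume $(A_1)$ and $(A_2)$, and suppose that $h$ has only one zero $y^*$ in $[0,1]$, as is the case under $(A_3)$. Then for every $\varepsilon>0$ there is $a>0$ such that, for all large $n$,
\[
\pp\big(|Z_n-y^*|>\varepsilon\big)\le e^{-an}.
\]
\end{thm}

\begin{rem}
The hypotheses of \cite[Theorem 2.1]{SYM} contain $(A_1)$--$(A_3)$, and $e^{-a(n+1)}\le 2e^{-an}$. So Theorem \ref{thm:urn} gives \eqref{eq:SYM} in its full generality. The further hypotheses made there are that $f$ is differentiable with $f(1)=1$, that $H_1\ne H_2$, that the urn never empties, and that $h$ is non-increasing. We do not need to assume any of them.
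\end{rem}

\begin{rem}
Monotonicity of $h$ can fail even for a linear urn. Take $f(y)=y$, $H^{11}=5$ and $H^{12}=H^{21}=H^{22}=1$. Then $(A_1)$--$(A_3)$ hold, but $h(y)=1+2y-4y^2$ increases on $[0,1/4]$. Theorem \ref{thm:urn} applies with $y^*=(1+\sqrt5)/4$.
\end{rem}

\subsection{Stochastic approximation in a bounded interval}

Let $(X_n)_{n\ge0}$, $(\gamma_n)_{n\ge1}$ and $(U_n)_{n\ge1}$ be adapted to a filtration $(\FF_n)_{n\ge0}$. Suppose that $X_n\in[0,1]$ and
\begin{equation}\label{eq:SA}
X_{n+1}-X_n=\gamma_{n+1}\big(g(X_n)+U_{n+1}\big),
\end{equation}
where $g:[0,1]\to\rr$ is a Borel function.

\begin{thm}\label{thm:sa}
Suppose that there are positive constants $u_l,u_u,K_g,K_u,K_e$ such that $|g|\le K_g$ and, almost surely for every $n\ge1$,
\[
\frac{u_l}{n}\le\gamma_n\le\frac{u_u}{n},\qquad |U_n|\le K_u,\qquad
\big|\ee(\gamma_{n+1}U_{n+1}\mid\FF_n)\big|\le\frac{K_e}{n^2}.
\]
Suppose also that $x^*\in[0,1]$ has the following property: for each $\delta>0$ there is $\eta>0$ such that $g(x)\ge\eta$ for $x\le x^*-\delta$ and $g(x)\le-\eta$ for $x\ge x^*+\delta$. Then for every $\varepsilon>0$ there is $a>0$ such that, for all large $n$,
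\[
\pp\big(|X_n-x^*|>\varepsilon\big)\le e^{-an}.
\]
\end{thm}

\begin{rem}
The property of $x^*$ holds if $g$ is non-increasing, positive to the left of $x^*$ and negative to its right. In particular it holds if $g$ is non-increasing with $g(x^*)=0$ and $g'(x^*)<0$. Thus Theorem \ref{thm:sa} contains \cite[Theorem 2.2 and Remark 2.6]{SYM}. Algorithms with unbounded state space, the subject of \cite[Theorem 2.3]{SYM}, are not considered here.
\end{rem}

\section{Proofs of main results}

We first recall the Azuma--Hoeffding inequality.

\begin{lem}[\cite{Az,Ho}]\label{lem:AH}
If $\xi_1,\dots,\xi_n$ are martingale differences with $|\xi_k|\le c$ almost surely, then for every $t>0$,
\[
\pp(\xi_1+\dots+\xi_n\ge t)\le\exp\Big(-\frac{t^2}{2nc^2}\Big).
\]
\end{lem}

\begin{proof}[\bf Proof of Theorem \ref{thm:urn}]
Since $h$ is continuous and vanishes only at $y^*$, we can fix an integer $p\ge3$ such that $p|h(y)|\ge M$ for all $y\in[0,1]$ with $|y-y^*|\ge\varepsilon/2$. Put
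\[
d(y)=\Big(|y-y^*|-\frac{\varepsilon}{2}\Big)_+,\qquad \varphi=d^{\,p},\qquad W_n=T_n\varphi(Z_n).
\]
On $[0,1]$ we have $0\le d\le1$, and $\varphi$ is of class $C^2$ with $|\varphi'|\le p$ and $|\varphi''|\le p^2$. By \eqref{eq:sign} and the choice of $p$,
\begin{equation}\label{eq:key}
M\varphi+\varphi'h=d^{\,p-1}\big(Md-p|h|\big)\le0.
\end{equation}

We apply Taylor's formula with $Z_{k+1}-Z_k=L_{k+1}/T_{k+1}$. Together with \eqref{eq:T}, \eqref{eq:L} and \eqref{eq:key}, it gives
\begin{align*}
W_{k+1}-W_k&=(T_{k+1}-T_k)\varphi(Z_k)+T_{k+1}\big(\varphi(Z_{k+1})-\varphi(Z_k)\big)\\
&\le M\varphi(Z_k)+\varphi'(Z_k)L_{k+1}+\frac{p^2M^2}{2m(k+1)}\\
&\le \xi_{k+1}+\frac{p^2M^2}{2m(k+1)},
\end{align*}
where $\xi_{k+1}=\varphi'(Z_k)\big(L_{k+1}-h(Z_k)\big)$. By \eqref{eq:L}, the $\xi_k$ are martingale differences bounded by $2pM$. Summing over $0\le k<n$, we obtain
\begin{equation}\label{eq:sum}
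W_n\le \xi_1+\dots+\xi_n+T_0+\frac{p^2M^2}{2m}(1+\log n).
\end{equation}

Let $b=\frac m2(\varepsilon/2)^p$. If $|Z_n-y^*|>\varepsilon$, then $W_n\ge 2bn$. For large $n$, the deterministic terms in \eqref{eq:sum} add up to at most $bn$, and Lemma \ref{lem:AH} yields
\[
\pp\big(|Z_n-y^*|>\varepsilon\big)\le\pp(\xi_1+\dots+\xi_n\ge bn)\le\exp\Big(-\frac{b^2n}{8p^2M^2}\Big).\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop:zero}]
We have seen that a zero exists and that $0$ and $1$ are not zeros. With $r_j=H^{1j}/H_j$, the equation $h(y)=0$ reads
\[
H_1(r_1-y)f(y)=H_2(y-r_2)f(1-y),\qquad 0<y<1.
\]
If $r_1=r_2$, this forces $y=r_1$. Otherwise $y$ lies in the open interval $J$ between $r_1$ and $r_2$, and it solves $Q(y)=H_2/H_1$, where
\[
Q(y)=\frac{f(y)}{f(1-y)}\cdot\frac{r_1-y}{y-r_2}
=\frac{f(y)}{y}\cdot\frac{1-y}{f(1-y)}\cdot\frac{r_1-y}{1-y}\cdot\frac{y}{y-r_2}.
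\]
All the factors are positive on $J$, and it suffices to show that $Q$ is strictly monotone there.

If $r_1<r_2$, both factors of the first product are non-decreasing, and the second is strictly increasing. If $r_1>r_2$, then $f$ is concave with $f(0)=0$, so $f(t)/t$ is non-increasing. Hence all four factors of the second product are non-increasing, and the third is strictly decreasing because $r_1<1$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:sa}]
We repeat the proof of Theorem \ref{thm:urn} with $n$ in place of $T_n$. Fix an integer $p\ge3$ such that $pu_l|g(x)|\ge1$ whenever $|x-x^*|\ge\varepsilon/2$, and let $\varphi(x)=(|x-x^*|-\varepsilon/2)_+^p$. As in \eqref{eq:key}, we have $\varphi'g\le0$ and $\varphi+u_l\varphi'g\le0$.

Put $W_n=n\varphi(X_n)$ and $L_{k+1}=(k+1)(X_{k+1}-X_k)$. Then $|L_{k+1}|\le B:=u_u(K_g+K_u)$, and Taylor's formula gives
\[
W_{k+1}-W_k\le\varphi(X_k)+\varphi'(X_k)L_{k+1}+\frac{p^2B^2}{2(k+1)}.
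\]
For $k\ge1$, it follows from \eqref{eq:SA}, $(k+1)\gamma_{k+1}\ge u_l$ and $\varphi'g\le0$ that
\[
\varphi'(X_k)\,\ee(L_{k+1}\mid\FF_k)\le u_l\varphi'(X_k)g(X_k)+\frac{pK_e(k+1)}{k^2}\le-\varphi(X_k)+\frac{2pK_e}{k}.
\]
Hence $W_{k+1}-W_k\le\xi_{k+1}+C/k$, where $C=2pK_e+p^2B^2/2$ and
\[
\xi_{k+1}=\varphi'(X_k)\big(L_{k+1}-\ee(L_{k+1}\mid\FF_k)\big)
\]
is a martingale difference bounded by $2pB$. Since $W_1\le1$,
\[
W_n\le\xi_2+\dots+\xi_n+1+C(1+\log n).
\]

Let $b=\frac12(\varepsilon/2)^p$. The event $|X_n-x^*|>\varepsilon$ implies $W_n\ge2bn$, and so, for large $n$, it implies $\xi_2+\dots+\xi_n\ge bn$. By Lemma \ref{lem:AH}, its probability is then at most $\exp\big(-b^2n/(8p^2B^2)\big)$.
\end{proof}

\end{document}
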